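# Non-Perturbative Analysis of Depthwise Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

In trained classifiers, the ratio of within-class to between-class variability of the features tends to fall from layer to layer. Tirer, Huang and Niles-Weed (2023) studied this effect in a model where a quadratic penalty of weight $\beta$ ties the optimized features to given input features. They showed that the ratio decreases along an associated gradient flow. They deduced that it decreases across one layer when $\beta$ exceeds an unspecified, input-dependent threshold, and they left jointly optimized layers open. In this paper, we remove the threshold: for every $\beta>0$, every global minimizer reduces the ratio by an explicit factor. The factor is optimal on a parameter range that contains the whole large-$\beta$ regime. We also find the exact worst-case decay along the flow at every time, and we prove strict decrease at every layer when any number of layers are optimized jointly. Finally, we extend the monotonicity to convex losses, including cross-entropy, and to imbalanced classes. For minimizers this extension uses a condition on the width or on $\beta$, and an example shows that it is false without one.

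## 1. Introduction

When a deep classifier is trained past the point of fitting its labels, its last features approach a simple configuration. Samples of a class gather around the class mean (NC1), the centered means approach a regular simplex (NC2), and the classifier aligns with them (NC3). This behavior is called neural collapse (Papyan et al., 2020; Han et al., 2022). The first component also develops gradually with depth, often at a roughly geometric rate (Tirer & Bruna, 2022; He & Su, 2023).

Much of the theory uses the unconstrained features model (UFM) of Mixon et al. (2020), in which the last features are free variables. That model has no input, so it cannot compare a layer with the one before it. Tirer et al. (2023) added a penalty on the distance to a fixed matrix of input features, and proved a depthwise decrease of NC1 for arbitrary inputs. Their argument is infinitesimal: it treats the minimizer as a short step of a gradient flow. It gives no size for the decrease, does not cover layers that move the features substantially, and reaches several layers only when they are trained one at a time.

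In this paper we work with the global minimizers directly. Our contributions are the following.

- We determine the exact worst-case decay of the NC1 metric along the flow, at every time and for all regularization parameters (Theorem 4.1).
- We prove that the metric contracts for **every** penalty weight, by an explicit factor that does not involve the dimension or the number of classes. The factor is optimal under a mild condition (Theorem 4.2).
- We prove a quantitative decrease at every layer of a **jointly optimized** model of any depth (Theorem 4.4). This is the extension that Tirer et al. (2023) proposed at the end of their Section 4.
- We extend the monotonicity to differentiable convex losses and arbitrary class sizes (Theorem 5.1). We also show that the unconditional statement, which holds for the squared loss, fails for cross-entropy (Proposition 5.2).

## 2. Background

Consider $K\ge2$ classes with $n$ samples each, and let $N=Kn$. The features $h_{k,i}\in\mathbb R^d$ are the columns of $H\in\mathbb R^{d\times N}$, ordered by class, and the labels are $Y=I_K\otimes\mathbf 1_n^\top$. Let $\bar h_k$ be the class means, $\bar H=[\bar h_1,\dots,\bar h_K]$, and $\bar h_G$ the global mean. Define
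$$
\Sigma_W=\frac1N\sum_{k,i}(h_{k,i}-\bar h_k)(h_{k,i}-\bar h_k)^\top,\qquad
\Sigma_B=\frac1N\sum_{k,i}(\bar h_k-\bar h_G)(\bar h_k-\bar h_G)^\top,
$$
and $\widetilde{NC}_1(H)=\operatorname{Tr}\Sigma_W(H)/\operatorname{Tr}\Sigma_B(H)$. We write $A\preceq B$ when $B-A$ is symmetric positive semidefinite.

Throughout, $\lambda_W>0$, $\lambda_H\ge0$ and $\beta>0$. The input $H_0$ is any matrix with $\Sigma_W(H_0)\neq0$ and $\Sigma_B(H_0)\ne0$, so that its metric is positive and finite. The model of Tirer et al. (2023) is
$$
\min_{W,H}\ \frac1{2N}\|WH-Y\|_F^2+\frac{\lambda_W}{2K}\|W\|_F^2+\frac{\lambda_H}{2N}\|H\|_F^2+\frac{\beta}{2N}\|H-H_0\|_F^2. \tag{1}
$$
Let $\mathcal L(H)$ be the minimum over $W\in\mathbb R^{K\times d}$ of the first three terms. Following Han et al. (2022), the flow
$$
\frac{dH_t}{dt}=-N\nabla\mathcal L(H_t) \tag{2}
$$
is called gradient flow on the central path. The result that we strengthen is the following.

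**Theorem 2.1** (Theorem 4.1 and Corollary 4.2 in Tirer et al., 2023). *Along (2), $e^{2\lambda_Ht}\operatorname{Tr}\Sigma_W$ is nonincreasing, $e^{2\lambda_Ht}\operatorname{Tr}\Sigma_B$ is strictly increasing, and $\widetilde{NC}_1$ is strictly decreasing while it is positive. There is a constant $C(H_0)$ such that, for $\beta>C(H_0)$, the minimizer $H^*$ of (1) satisfies $\widetilde{NC}_1(H^*)<\widetilde{NC}_1(H_0)$.*

Later layer-by-layer results impose structure on the input or on the solution. P. Wang et al. (2025) prove geometric decay in deep linear networks, for nearly orthonormal data and for minimum-norm, approximately balanced and approximately low-rank weights. Gawade et al. (2026) obtain a geometric law from the kernel equations of Bayesian deep linear networks with an exchangeable input kernel. In other directions, Kothapalli et al. (2023) study gradient flow for a graph version of the UFM, and Súkeník et al. (2025) show that the last features of optimal regularized ResNets approach collapse as the depth grows.

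The closest work on joint optimization is that of S. Wang et al. (2024). They introduce a multilayer UFM with a transport penalty between consecutive layers, and they conjecture progressive collapse in ResNets. Their Theorem 1 shows that $\widetilde{NC}_1$ decreases along a straight line under two assumptions: the endpoint is exactly collapsed, and its centered means have nonnegative total inner product with those of the input. Our results need neither assumption. In fact, Theorem 4.4 shows that the last layer of a minimizer of our model is never exactly collapsed.

## 3. Problem Setup

Besides (1), we study its extension to $L$ levels of features. Given $\beta_l>0$ and $\lambda_l\ge0$, consider
$$
\min_{W,H_1,\dots,H_L}\ \frac1{2N}\|WH_L-Y\|_F^2+\frac{\lambda_W}{2K}\|W\|_F^2+\frac1{2N}\sum_{l=1}^L\Big(\lambda_l\|H_l\|_F^2+\beta_l\|H_l-H_{l-1}\|_F^2\Big). \tag{3}
$$
For $L=1$ this is (1). Equal weights $\beta_l$ with $\lambda_l=0$ give the transport penalty of S. Wang et al. (2024). The next lemma, proved in Appendix C, extends their straight-line picture to general weights.

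**Lemma 3.1.** *There are effective parameters $\beta>0$ and $\lambda_H\ge0$, scalars $c_l>0$, and times $0=\tau_0<\tau_1<\dots<\tau_L=1$, depending only on $(\beta_l,\lambda_l)_{l\le L}$, with the following property. At every global minimizer of (3), the pair $(W,H_L)$ is a global minimizer of (1), and*
$$
H_l=c_l\big((1-\tau_l)X+\tau_lH_L\big),\qquad X:=\frac{\beta}{\beta+\lambda_H}H_0 .
$$
*If $\beta_l=\beta_1$ and $\lambda_l=0$ for all $l$, then $\beta=\beta_1/L$, $\lambda_H=0$ and $\tau_l=l/L$.*

The last sentence shows why a large-$\beta$ theory cannot handle joint optimization. However tightly adjacent layers are coupled, the effective weight $\beta_1/L$ tends to zero with depth.

Our contraction factors depend on the input only through a bound on its size. Fix any $s_0\ge\|H_0\|_{op}/\sqrt n$, and write
$$
\gamma:=\beta+\lambda_H,\qquad \kappa(s):=\frac{\lambda_W}{(s^2+\lambda_W)^2}.
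$$
The following inputs will be the worst case.

**Definition 3.2** (Decoupled features). The matrix $H$ is *decoupled with radius $s$* if $\bar H=sU$ with $U^\top U=I_K$, and $E=(H-\bar H\otimes\mathbf 1_n^\top)/\sqrt n$ satisfies $U^\top E=0$ and $0<\|E\|_{op}\le s$.

Such matrices exist whenever $d>K$ and $n\ge2$, and they have $\|H\|_{op}=s\sqrt n$. Our claims of optimality refer to these dimensions. The upper bounds hold for every $d\ge1$.

## 4. Contraction of Within-Class Variability

We begin with the flow. The following theorem is proved in Appendix A.

**Theorem 4.1.** *Let $s_t$ solve $\dot s=(\kappa(s)-\lambda_H)s$, starting from $s_0$. Along (2):*

- *The matrix $s_t^{-2}\bar H_t^\top\bar H_t$ is nondecreasing in the order $\preceq$.*
- *The function $e^{2\lambda_Ht}s_t^2\,\widetilde{NC}_1(H_t)$ is nonincreasing. In particular,*
$$
\widetilde{NC}_1(H_t)\le\rho(t)\,\widetilde{NC}_1(H_0),\qquad \rho(t):=e^{-2\lambda_Ht}s_0^2/s_t^2. \tag{4}
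$$
- *If $H_0$ is decoupled with radius $s_0$, then (4) is an equality for all $t\ge0$.*

*As $t\to\infty$, up to positive constants that do not depend on $t$,*
$$
\rho(t)\asymp\begin{cases}t^{-1/2},&\lambda_H=0,\\ e^{-2\lambda_Ht},&0<\lambda_H\lambda_W<1,\\ t\,e^{-2\lambda_Ht},&\lambda_H\lambda_W=1,\\ e^{-2t/\lambda_W},&\lambda_H\lambda_W>1.\end{cases}
$$

**Remark.** Thus $\rho(t)$ is exactly the largest value of $\widetilde{NC}_1(H_t)/\widetilde{NC}_1(H_0)$ over inputs of norm at most $s_0\sqrt n$. Tirer et al. (2023) state that the metric decays exponentially when $\lambda_H>0$, without an exponent for it. The worst-case exponent is $2\min\{\lambda_H,1/\lambda_W\}$, and the metric tends to zero even when $\lambda_H=0$.

We now turn to the minimizers. For small $\beta$ they need not be unique or close to the flow. Let $s_1$ be the unique positive solution of
$$
(\gamma-\kappa(s_1))\,s_1=\beta s_0,\qquad\text{and put}\qquad \theta:=\kappa(s_1)/\gamma\in(0,1). \tag{5}
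$$
This is one implicit Euler step, of length $1/\beta$, for the scalar equation in Theorem 4.1. Define
$$
q(\theta):=\max\big\{(1-\theta)^2,\ 1-\sqrt\theta\big\}<1 .
$$
The function $q$ is decreasing, and $q(\theta)=(1-\theta)^2$ for $\theta\le(3-\sqrt5)/2\approx0.38$. Our main result is proved in Appendix B.

**Theorem 4.2.** *For every $\beta>0$, every global minimizer $H^*$ of (1) satisfies $\|H^*\|_{op}\le s_1\sqrt n$ and*
$$
0<\operatorname{Tr}\Sigma_W(H^*)\le\frac{\beta^2}{\gamma^2}\operatorname{Tr}\Sigma_W(H_0),\qquad
\frac{\beta^2}{\gamma^2}\bar H_0^\top\bar H_0\preceq q(\theta)\,\bar H^{*\top}\bar H^* .
$$
*Consequently,*
$$
\widetilde{NC}_1(H^*)\le q(\theta)\,\widetilde{NC}_1(H_0). \tag{6}
$$
*If $\lambda_W\gamma\ge1$, then $q(\theta)$ can be replaced by $(1-\theta)^2$.*

*If $H_0$ is decoupled with radius $s_0$, then $H^*$ is unique and decoupled with radius $s_1$, and $\widetilde{NC}_1(H^*)=(1-\theta)^2\,\widetilde{NC}_1(H_0)$. Hence $(1-\theta)^2$ is the optimal factor whenever $\theta\le(3-\sqrt5)/2$ or $\lambda_W\gamma\ge1$.*

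**Remark.** The matrix inequality says more than an inequality of traces. After the common shrinkage $\beta/\gamma$ is factored out, the squared distance between *each pair* of class means grows by a factor of at least $1/q(\theta)$.

The theorem cannot be deduced from stationarity alone. For a decoupled input, (1) has a stationary point with means $-sU$ whenever $(\kappa(s)-\gamma)s=\beta s_0$. At that point the metric is multiplied by $(\kappa(s)/\gamma-1)^2$, which exceeds one if $\kappa(s)>2\gamma$. The proof excludes such points by comparing a minimizer with the competitors obtained from orthogonal transformations of the classifier's outputs.

Iterating the theorem gives geometric decay for layer-wise training (see Appendix B).

**Corollary 4.3.** *Let $\lambda_H>0$, and take $s_0$ large enough that $\kappa(s_0)\le\lambda_H$. Let $H_l$ be any global minimizer of (1) with input $H_{l-1}$, and obtain $s_l$ from $s_{l-1}$ by (5). For every $\beta>0$,*
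$$
\widetilde{NC}_1(H_l)\le q\big(\kappa(s_0)/\gamma\big)^l\,\widetilde{NC}_1(H_0).
$$
*If $\beta\ge\frac{1+\sqrt5}2\lambda_H$, then*
$$
\widetilde{NC}_1(H_l)\le\Big(\frac{\beta}{\beta+\lambda_H}\Big)^{2l}\frac{s_0^2}{s_l^2}\,\widetilde{NC}_1(H_0),
$$
*with equality for decoupled inputs of radius $s_0$. Moreover, $s_l^2\ge\sqrt{\lambda_W/\lambda_H}-\lambda_W$ for all $l$.*

For joint optimization, comparing the two ends of the network is not enough, because the class means could draw together along the segment in Lemma 3.1 before they separate. The next theorem, proved in Appendix C, rules this out.

**Theorem 4.4.** *Let $L\ge1$, $\beta_l>0$ and $\lambda_l\ge0$ be arbitrary, and compute $\gamma$ and $\theta$ from the effective parameters of Lemma 3.1. Every global minimizer of (3) satisfies, for $l=1,\dots,L$,*
$$
0<\widetilde{NC}_1(H_l)\le\Big(1-(1-q(\theta))\,\tau_l(\tau_l-\tau_{l-1})\Big)\widetilde{NC}_1(H_{l-1}).
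$$
*In particular, the metric decreases strictly at every layer. If $\lambda_W\gamma\ge1$, the factor can be replaced by*
$$
\left(\frac{1-(1-\tau_{l-1})\theta}{1-(1-\tau_l)\theta}\right)^2,
$$
*which decoupled inputs of radius $s_0$ attain at all layers simultaneously.*

## 5. Analysis of General Losses and Imbalanced Classes

In this section, class $k$ has $n_k\ge1$ samples, $N=\sum_kn_k$, $\pi_k=n_k/N$ and $\pi_{\max}=\max_k\pi_k$. The formulas for $\Sigma_W$ and $\Sigma_B$ are unchanged, with $\bar h_G$ the mean of all $N$ features. We replace the squared error in (1) and (3) by
$$
\frac1N\sum_{k,i}\ell_k(Wh_{k,i}+b), \tag{7}
$$
evaluated on the last features. Each $\ell_k:\mathbb R^K\to\mathbb R$ is convex and continuously differentiable, and the bias $b$ is optimized without regularization. Examples are cross-entropy (CE) and the squared loss $\frac12\|z-y_k\|^2$, where $y_k$ is the $k$-th one-hot vector.

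A central-path trajectory is now a $C^1$ curve with
$$
\dot h_{k,i}=-W_t^\top\nabla\ell_k(W_th_{k,i}+b_t)-\lambda_Hh_{k,i},
$$
where $(W_t,b_t)$ minimizes (7) plus $\frac{\lambda_W}{2K}\|W\|_F^2$ at $H_t$. The following theorem is proved in Appendix D.

**Theorem 5.1.** *Along every central-path trajectory,*
$$
\frac d{dt}\big(e^{2\lambda_Ht}\operatorname{Tr}\Sigma_W\big)\le0,\qquad
\frac d{dt}\big(e^{2\lambda_Ht}\operatorname{Tr}\Sigma_B\big)\ge\frac{2\lambda_W}Ke^{2\lambda_Ht}\|W_t\|_F^2 .
$$
*Next, consider a global minimizer of (3) with the loss (7) and with $W\neq0$. Let $\gamma$ be computed from the effective parameters, and assume one of the following:*

- *$d\ge\operatorname{rank}(H_0)+K$;*
- *the loss is CE and $\lambda_W\gamma\ge4K\pi_{\max}$;*
- *the loss is the squared loss and $\lambda_W\gamma\ge K\pi_{\max}$.*

*Then $\widetilde{NC}_1(H_0)>\widetilde{NC}_1(H_1)>\dots>\widetilde{NC}_1(H_L)>0$. For CE and for the squared loss, $W\ne0$ and $W_t\neq0$ hold automatically.*

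**Remark.** The first condition allows any coupling weights. It holds, for example, when $p$-dimensional data are embedded linearly in a network of width at least $p+K$. The other two conditions do not involve $H_0$. For balanced CE, the condition reads $\lambda_W(\beta+\lambda_H)\ge4$.

Unlike in Theorem 4.2, some condition is necessary here (see Appendix E).

**Proposition 5.2.** *Consider (1) with the CE loss (7), $K=d=2$, $\lambda_H=0$ and $\lambda_W=\beta^2$. There is a balanced input $H_0$ such that, for all sufficiently small $\beta$, every global minimizer satisfies $\widetilde{NC}_1(H^*)>2\,\widetilde{NC}_1(H_0)$.*

## 6. Conclusion

For the squared loss and balanced classes, the depthwise decrease of within-class variability does not depend on a perturbative regime. It holds for every coupling strength, at every layer of a jointly optimized model, and with explicit factors. For other convex losses and for imbalanced data, it holds along the flow and, under the conditions of Theorem 5.1, at the minimizers.

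One constant remains open. When $\theta>(3-\sqrt5)/2$ and $\lambda_W\gamma<1$, we show only that the best factor in (6) lies between $(1-\theta)^2$ and $1-\sqrt\theta$. Like Theorem 2.1, our results concern the trace ratio and models with penalized free features. They make no claim about $\operatorname{Tr}(\Sigma_W\Sigma_B^\dagger)$ or about layers parametrized by weights.

## References

Anderson, W. N. and Duffin, R. J. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26, 1969.

Burer, S. and Monteiro, R. D. C. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95, 2003.

Gawade, P., Fischer, K., Wolf, G., and Szczurek, E. A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820, 2026.

Han, X. Y., Papyan, V., and Donoho, D. L. Neural collapse under MSE loss: Proximity to and dynamics on the central path. *ICLR*, 2022.

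He, H. and Su, W. J. A law of data separation in deep learning. *PNAS*, 120(36), 2023.

Kothapalli, V., Tirer, T., and Bruna, J. A neural collapse perspective on feature evolution in graph neural networks. *NeurIPS*, 2023.

Mixon, D. G., Parshall, H., and Pi, J. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

Papyan, V., Han, X. Y., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40), 2020.

Schönemann, P. H. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, 31, 1966.

Súkeník, P., Lampert, C. H., and Mondelli, M. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239, 2025.

Tirer, T. and Bruna, J. Extended unconstrained features model for exploring deep neural collapse. *ICML*, 2022.

Tirer, T., Huang, H., and Niles-Weed, J. Perturbation analysis of neural collapse. *ICML*, 2023. arXiv:2210.16658.

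Wang, P., Li, X., Yaras, C., Zhu, Z., Balzano, L., Hu, W., and Qu, Q. Understanding deep representation learning via layerwise feature compression and discrimination. *JMLR*, 26(220), 2025.

Wang, S., Gai, K., and Zhang, S. Progressive feedforward collapse of ResNet training. arXiv:2405.00985, 2024.

Zhu, Z., Ding, T., Zhou, J., Li, X., You, C., Sulam, J., and Qu, Q. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

## A. Proof of Theorem 4.1

We first set up notation for Appendices A–C. Write $\lambda=\lambda_W$ and decompose
$$
H=M\otimes\mathbf 1_n^\top+\sqrt n\,E,\qquad M=\bar H .
$$
With $J=I_K-\frac1K\mathbf 1\mathbf 1^\top$, we have
$$
K\operatorname{Tr}\Sigma_W=\|E\|_F^2,\qquad K\operatorname{Tr}\Sigma_B=\operatorname{Tr}(JM^\top MJ),\qquad \tfrac1nHH^\top=MM^\top+EE^\top. \tag{8}
$$
Let $A=\frac1nHH^\top+\lambda I$. The optimal classifier for $H$ is $W=M^\top A^{-1}$, and it satisfies
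$$
(Y-WH)H^\top=n\lambda W. \tag{9}
$$
Define
$$
S:=WM=M^\top A^{-1}M=WAW^\top,\qquad R:=I-S .
$$
These matrices are symmetric and commute. Since $A\succ MM^\top$, we have $S\succeq0$ and $R\succ0$.

**Lemma A.1.** *If $A\preceq aI$, then*
$$
M^\top M\preceq aS,\qquad S\preceq aWW^\top,\qquad \lambda WW^\top\preceq SR. \tag{10}
$$
*If $u$ is a unit eigenvector of $\frac1nHH^\top$ with eigenvalue $s^2$, then $\lambda\|Wu\|^2\le\kappa(s)s^2$.*

*Proof.* The first two inequalities follow from $S=M^\top A^{-1}M$ and $S=WAW^\top$. For the third,
$$
S=WAW^\top\succeq WMM^\top W^\top+\lambda WW^\top=S^2+\lambda WW^\top .
$$
Finally, $Wu=M^\top u/(s^2+\lambda)$, and $\|M^\top u\|^2\le s^2$ by (8). ∎

Because $W$ is optimal for $H$, the flow (2) is $\dot H=W^\top(Y-WH)-\lambda_HH$. Equivalently,
$$
\dot M=W^\top R-\lambda_HM,\qquad \dot E=-(W^\top W+\lambda_HI)E. \tag{11}
$$

We first bound the norm. By (9), the matrix $C=\frac1nHH^\top$ satisfies $\dot C=2\lambda W^\top W-2\lambda_HC$. Its largest eigenvalue $c(t)$ is locally Lipschitz, with right derivative $\max_uu^\top\dot Cu$ over unit top eigenvectors $u$. By Lemma A.1, this derivative is at most $2(\kappa(\sqrt c)-\lambda_H)c$. The function $s_t^2$ solves the corresponding differential equation, so the comparison principle gives $c(t)\le s_t^2$. In particular, the flow exists for all $t\ge0$.

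Now apply (10) with $a=s_t^2+\lambda$. Chaining the three inequalities gives $SR\succeq\kappa(s_t)M^\top M$. Therefore
$$
\frac d{dt}M^\top M=2SR-2\lambda_HM^\top M\succeq2\frac{\dot s_t}{s_t}M^\top M,
$$
which is the first claim. By (8), it follows that $s_t^{-2}\operatorname{Tr}\Sigma_B$ is nondecreasing. By (11), $e^{2\lambda_Ht}\|E\|_F^2$ is nonincreasing. Taking the quotient proves the second claim.

For a decoupled input, put $M=s_tU$ and $E=e^{-\lambda_Ht}E_0$. Then $W=s_tU^\top/(s_t^2+\lambda)$, $WE=0$ and $W^\top R=\kappa(s_t)M$. This curve solves (11), so it is the flow, and it attains (4).

For the asymptotics, let $y=s_t^2$. Then $\dot y=2y\big(\lambda/(y+\lambda)^2-\lambda_H\big)$ and $\rho(t)=\exp\big(-2\int_0^t\kappa(s_u)\,du\big)$.

- If $\lambda_H=0$, then $y\to\infty$ and $(y^2)'\to4\lambda$, so $y\sim2\sqrt{\lambda t}$.
- If $0<\lambda_H\lambda<1$, then $y$ converges to $\sqrt{\lambda/\lambda_H}-\lambda>0$.
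- If $\lambda_H\lambda=1$, then $y\to0$ and $(1/y)'\to4/\lambda^2$, so $y\sim\lambda^2/(4t)$.
- If $\lambda_H\lambda>1$, then $y$ decays exponentially. Since $0\le1/\lambda-\kappa(s_t)\le2y/\lambda^2$, we get $\int_0^t\kappa(s_u)\,du=t/\lambda+O(1)$.

These give the four stated rates. ∎

## B. Proof of Theorem 4.2 and Corollary 4.3

The function $\psi(s)=(\gamma-\kappa(s))s$, $s>0$, is positive exactly on a half-line. On that half-line it increases strictly from $0$ to $\infty$. Hence $s_1$ is well defined, $\theta\in(0,1)$, and
$$
1-\theta=\frac{\beta s_0}{\gamma s_1}. \tag{12}
$$

Decompose $X=(\beta/\gamma)H_0$ as $M_X\otimes\mathbf 1_n^\top+\sqrt nE_X$. Up to an additive constant, $K$ times the objective in (1) equals
$$
\tfrac12\|WM-I\|_F^2+\tfrac12\|WE\|_F^2+\tfrac\lambda2\|W\|_F^2+\tfrac\gamma2\|M-M_X\|_F^2+\tfrac\gamma2\|E-E_X\|_F^2. \tag{13}
$$
This function is coercive, so global minimizers exist. Fix one, and denote it by $(W,H)$. Then $W=M^\top A^{-1}$, and stationarity in $H$ gives $\gamma(H-X)=W^\top(Y-WH)$. Equivalently,
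$$
D:=M-M_X=\tfrac1\gamma W^\top R,\qquad E_X=\big(I+\tfrac1\gamma W^\top W\big)E. \tag{14}
$$
The second identity gives $0<\|E\|_F\le\|E_X\|_F$, which is the claim about $\Sigma_W$. With $Q:=\frac1\gamma WW^\top$, the first gives
$$
\gamma M_X^\top D=SR-RQR,\qquad \gamma\big(M^\top M-M_X^\top M_X\big)=2SR-RQR. \tag{15}
$$

### B.1. Three Lemmas

**Lemma B.1.** *We have $\|H\|_{op}\le s_1\sqrt n$.*

*Proof.* Stationarity and (9) give $\frac\gamma n(H-X)H^\top=\lambda W^\top W$. Let $s=\|H\|_{op}/\sqrt n$, which is positive because $E\ne0$. Let $u$ be a unit top left singular vector of $H$. By Lemma A.1,
$$
\gamma s^2=\tfrac\beta nu^\top H_0H^\top u+\lambda\|Wu\|^2\le\beta s_0s+\kappa(s)s^2 .
$$
Thus $\psi(s)\le\beta s_0$, and so $s\le s_1$. ∎

The next lemma is where global optimality enters. It uses the optimality condition for the orthogonal Procrustes problem (Schönemann, 1966): if $\operatorname{Tr}(OB)\le\operatorname{Tr}B$ for every orthogonal $O$, then $B$ is symmetric positive semidefinite.

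**Lemma B.2.** *We have $Q\preceq SR^{-1}$ and $M_X^\top D\succeq0$.*

*Proof.* Let $O$ be a $K\times K$ orthogonal matrix. In (13), replace $W$ by $OW$, keep $E$, and minimize over the means. The second, third and fifth terms do not change. Since $\|OWM'-I\|_F=\|WM'-O^\top\|_F$, the ridge regression formula gives
$$
\min_{M'}\Big\{\tfrac12\|OWM'-I\|_F^2+\tfrac\gamma2\|M'-M_X\|_F^2\Big\}
=\tfrac12\operatorname{Tr}\big[(O^\top-WM_X)^\top(I+Q)^{-1}(O^\top-WM_X)\big].
$$
As a function of $O$, the right side is a constant minus $\operatorname{Tr}[O(I+Q)^{-1}WM_X]$. By global optimality it is minimized at $O=I$. Hence $(I+Q)^{-1}WM_X\succeq0$.

By (14), $WM_X=S-QR=I-(I+Q)R$. Therefore $(I+Q)^{-1}\succeq R\succ0$. Inversion reverses the order, so $Q\preceq R^{-1}-I=SR^{-1}$. This gives $RQR\preceq SR$, and (15) yields the second claim. ∎

By (15), Lemma B.2 already shows that the means do not contract. To get the sharp factor, we must combine bounds on $Q$, which need not commute with $R$. We do this with the parallel sum of Anderson & Duffin (1969).

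**Lemma B.3.** *Let $\theta\in(0,1)$. Let $T\succ0$ and $P$ be symmetric matrices with $T\preceq P\preceq I$ and $P\preceq T^2/\theta$. Then*
$$
(1-q(\theta))\,T^{-1}\preceq2I-P .
$$

*Proof.* The hypotheses place the spectrum of $T$ in $[\theta,1]$. Put $\Delta=P-T$, $B_1=I-T$ and $B_2=T^2/\theta-T$. Then $0\preceq\Delta\preceq B_j$ for $j=1,2$. The matrices $B_1$ and $B_2$ commute, and $B_1+B_2=p(T)/\theta$, where
$$
p(x)=x^2-2\theta x+\theta=(x-\theta)^2+\theta(1-\theta)>0 .
$$
Split any vector as $v=v_1+v_2$, with $v_1=B_2(B_1+B_2)^{-1}v$ and $v_2=B_1(B_1+B_2)^{-1}v$. Since $\Delta\succeq0$,
$$
v^\top\Delta v\le2v_1^\top B_1v_1+2v_2^\top B_2v_2=2v^\top B_1B_2(B_1+B_2)^{-1}v .
$$
Thus $P\preceq T+z(T)$, where $z(x)=2x(1-x)(x-\theta)/p(x)$.

It remains to check that $x+z(x)+(1-q(\theta))/x\le2$ on $[\theta,1]$. After multiplication by $x$, this reads
$$
g(x):=(1-x)^2+\frac{2x^2(1-x)(x-\theta)}{p(x)}\le q(\theta).
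$$
Let $r=\sqrt\theta$. Expanding gives the two identities
$$
p(x)\big(g(x)-(1-r)\big)=(x-r)^2\big(r(1-2x)-x^2\big),
$$
$$
p(x)\big(g(x)-(1-\theta)^2\big)=-(x-\theta)\big(x^3+\theta x^2-5\theta x+2\theta-\theta^2(1-2x)\big).
$$
If $x\ge\frac12$, the first gives $g(x)\le1-\sqrt\theta$. If $\theta\le x\le\frac12$, then $x^3\ge\theta x^2$ and $\theta^2\le\theta x$. The cubic factor in the second identity is therefore at least
$$
\theta(4x^2-6x+2)=2\theta(1-x)(1-2x)\ge0,
$$
and so $g(x)\le(1-\theta)^2$. ∎

### B.2. Proof of the Upper Bound

Let $a=s_1^2+\lambda$. Then $\theta=\lambda/(\gamma a^2)$, and $A\preceq aI$ by Lemma B.1. By (10) and Lemma B.2,
$$
\frac{S}{\gamma a}\preceq Q,\qquad Q\preceq SR^{-1},\qquad Q\preceq\frac{SR}{\gamma\lambda}. \tag{16}
$$
We claim that
$$
(1-q(\theta))\,\gamma aS\preceq2SR-RQR. \tag{17}
$$
On $\ker S$ we have $R=I$, and $Q$ vanishes there by (16). Both sides of (17) are therefore symmetric and annihilate $\ker S$. We may thus work on the range of $S$, where $S$ is invertible.

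On that range, set
$$
T=\frac R{\gamma a},\qquad P=(SR^{-1})^{-1/2}Q\,(SR^{-1})^{-1/2}.
$$
The inequalities (16) become $T\preceq P$, $P\preceq I$ and $P\preceq R^2/(\gamma\lambda)=T^2/\theta$. Multiplying the conclusion of Lemma B.3 on both sides by $(SR)^{1/2}$ gives (17).

Combining (17) with $M^\top M\preceq aS$ and (15), we obtain
$$
M_X^\top M_X\preceq q(\theta)\,M^\top M. \tag{18}
$$
This is the stated matrix inequality. Together with (8) and $\|E\|_F\le\|E_X\|_F$, it gives (6).

Now suppose that $\lambda\gamma\ge1$. Since $W^\top R=A^{-1}(A-MM^\top)A^{-1}M$, we have
$$
D=\Theta M,\qquad \Theta:=\tfrac1\gamma A^{-1}(EE^\top+\lambda I)A^{-1},\qquad
\theta I\preceq\tfrac\lambda\gamma A^{-2}\preceq\Theta\preceq\tfrac1\gamma A^{-1}\preceq I. \tag{19}
$$
Hence $M_X^\top M_X=M^\top(I-\Theta)^2M\preceq(1-\theta)^2M^\top M$.

### B.3. Proof of Optimality

Let $H_0$ be decoupled with radius $s_0$, so that $M_X=\xi U$ with $\xi=\beta s_0/\gamma$. Drop the second and fifth terms of (13), and minimize over $W$. If $\sigma_1,\dots,\sigma_K$ are the singular values of $M$, then $\langle M,U\rangle\le\sum_j\sigma_j$. So (13) is at least
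$$
\sum_{j=1}^K\varphi(\sigma_j),\qquad \varphi(\sigma)=\frac{\lambda}{2(\sigma^2+\lambda)}+\frac\gamma2(\sigma-\xi)^2 .
$$
Since $\varphi'=\psi-\beta s_0$, the unique minimizer of $\varphi$ on $[0,\infty)$ is $s_1$.

The value $K\varphi(s_1)$ is attained by $M=s_1U$, $E=E_X$ and $W=s_1U^\top/(s_1^2+\lambda)$, because $WE_X=0$. Conversely, attaining it forces $E=E_X$, $\sigma_j=s_1$ for all $j$, and $\langle M,U\rangle=Ks_1$. The equality case of Cauchy–Schwarz then gives $M=s_1U$.

The minimizer is thus unique. It is decoupled with radius $s_1$, because $\|E_X\|_{op}\le\xi<s_1$. The metric is multiplied by $(\xi/s_1)^2$, which equals $(1-\theta)^2$ by (12). This completes the proof of Theorem 4.2. ∎

### B.4. Proof of Corollary 4.3

Suppose that $\kappa(s_{l-1})\le\lambda_H$. Then $\psi(s_{l-1})\ge\beta s_{l-1}$, so $s_l\le s_{l-1}$. It follows that $\gamma-\kappa(s_l)=\beta s_{l-1}/s_l\ge\beta$. By induction,
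$$
\kappa(s_0)\le\kappa(s_l)\le\lambda_H\qquad\text{for all }l .
$$
The right inequality is the stated lower bound on $s_l^2$.

By Theorem 4.2, each $H_l$ has $\Sigma_W\neq0$, $\Sigma_B\neq0$ and norm at most $s_l\sqrt n$. The theorem therefore applies at every step, with $\theta_l=\kappa(s_l)/\gamma$. Since $q$ is decreasing, the first bound follows.

If $\beta\ge\frac{1+\sqrt5}2\lambda_H$, then $\theta_l\le\lambda_H/\gamma\le(3-\sqrt5)/2$. By (12), $q(\theta_l)=\big(\beta s_{l-1}/(\gamma s_l)\big)^2$, and the product telescopes. Decoupled inputs remain decoupled and give equality at every step. ∎

## C. Proof of Lemma 3.1 and Theorem 4.4

*Proof of Lemma 3.1.* Set $\gamma_1=\beta_1+\lambda_1$ and $\alpha_1=\beta_1$, and define
$$
\eta_l=\frac{\beta_{l+1}}{\gamma_l+\beta_{l+1}},\qquad \gamma_{l+1}=\eta_l\gamma_l+\lambda_{l+1},\qquad \alpha_{l+1}=\eta_l\alpha_l .
$$
Then $0<\alpha_l\le\gamma_l$. We claim that the minimum over $H_1,\dots,H_{l-1}$ of the first $l$ summands of the sum in (3) is
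$$
\gamma_l\|H_l\|_F^2-2\alpha_l\langle H_l,H_0\rangle+\text{const}.
$$
This holds for $l=1$. After adding the next summand, the unique minimizer in $H_l$ is
$$
H_l=\frac{\alpha_l}{\gamma_l+\beta_{l+1}}H_0+\eta_lH_{l+1}, \tag{20}
$$
and substituting it gives the claim for $l+1$. At $l=L$ we obtain (1), up to a constant, with $\beta=\alpha_L$ and $\lambda_H=\gamma_L-\alpha_L$.

Every global minimizer satisfies (20) for $1\le l<L$. This has the form $H_l=p_lX+\eta_lH_{l+1}$ with $p_l>0$. Starting from $c_L=\tau_L=1$, backward induction gives the representation in the lemma, with
$$
c_l=p_l+\eta_lc_{l+1},\qquad \tau_l=\frac{\eta_lc_{l+1}}{c_l}\,\tau_{l+1}\in(0,\tau_{l+1}).
$$
For $l=0$, take $c_0=\gamma/\beta$ and $\tau_0=0$. In the special case of the lemma, $\gamma_l=\alpha_l=\beta_1/l$, $\eta_l=l/(l+1)$ and $c_l=1$, so $\tau_l=l/L$. ∎

This argument does not use the form of the data term or the class sizes. It therefore also applies in Section 5.

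*Proof of Theorem 4.4.* Apply Appendix B to $(W,H_L)$. The metric is invariant under scaling, so by Lemma 3.1 it suffices to study $(1-\tau)X+\tau H_L$. By (14), its two components are
$$
M(\tau)=M_X+\tau D,\qquad E(\tau)=\Big(I+\frac{1-\tau}\gamma W^\top W\Big)E .
$$
The norm $\|E(\tau)\|_F$ is positive and nonincreasing on $[0,1]$. For the means, write
$$
B(\tau):=\|M(\tau)J\|_F^2=B(0)+2\tau m_1+\tau^2m_2 .
$$
Here $m_2=\|DJ\|_F^2\ge0$, and $m_1=\operatorname{Tr}(JM_X^\top DJ)\ge0$ by Lemma B.2. In particular, $B$ is positive and nondecreasing.

For $0\le\sigma<\tau\le1$,
$$
B(\tau)-B(\sigma)=(\tau-\sigma)\big(2m_1+(\tau+\sigma)m_2\big)\ge\tau(\tau-\sigma)\big(B(1)-B(0)\big).
$$
By (18), $B(1)-B(0)\ge(1-q(\theta))B(1)\ge(1-q(\theta))B(\tau)$. Taking $\sigma=\tau_{l-1}$ and $\tau=\tau_l$ proves the first bound.

If $\lambda\gamma\ge1$, then $M(\tau)=(I-(1-\tau)\Theta)M$ by (19). The function
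$$
x\mapsto\frac{1-(1-\sigma)x}{1-(1-\tau)x}
$$
is nonnegative and decreasing on $[\theta,1]$, which contains the spectrum of $\Theta$. Hence $B(\sigma)/B(\tau)$ is at most the square of its value at $\theta$. For decoupled inputs, Appendix B.3 gives $M(\tau)=(1-(1-\tau)\theta)s_1U$ and $E(\tau)=E_X$, so equality holds. ∎

## D. Proof of Theorem 5.1

Let $\mu=\lambda_W/K$, and let $z_{k,i}=Wh_{k,i}+b$ be the logits, with class means $\bar z_k$. Let $Z\in\mathbb R^{K\times N}$ have columns $-\nabla\ell_k(z_{k,i})/\sqrt N$. In this appendix, $H$ and $X$ denote the feature matrices divided by $\sqrt N$.

We use two orthogonal projections of $\mathbb R^N$. The projection $P_W$ is onto the vectors with zero sum on each class. The projection $P_B$ is onto the vectors that are constant on each class and have zero total sum. Then
$$
\operatorname{Tr}\Sigma_W=\|HP_W\|_F^2,\qquad \operatorname{Tr}\Sigma_B=\|HP_B\|_F^2,\qquad P_W+P_B=I-\tfrac1N\mathbf 1\mathbf 1^\top .
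$$

Optimality of $(W,b)$ gives $Z\mathbf 1=0$ and $ZH^\top=\mu W$. Hence
$$
\langle HP_W,W^\top Z\rangle+\langle HP_B,W^\top Z\rangle=\langle H,W^\top Z\rangle=\mu\|W\|_F^2 .
$$
Gradients of convex functions are monotone, so
$$
\langle HP_W,W^\top Z\rangle=-\frac1N\sum_{k,i}\big\langle z_{k,i}-\bar z_k,\ \nabla\ell_k(z_{k,i})-\nabla\ell_k(\bar z_k)\big\rangle\le0. \tag{21}
$$
Therefore
$$
\langle HP_B,W^\top Z\rangle\ge\mu\|W\|_F^2. \tag{22}
$$
The flow is $\dot H=W^\top Z-\lambda_HH$, so (21) and (22) prove the two differential inequalities.

Now take a global minimizer of the multilayer problem, with last features $H$. By Lemma 3.1, $(W,b,H)$ minimizes (7) plus $\frac\mu2\|W\|_F^2+\frac\gamma2\|H-X\|_F^2$. Stationarity gives
$$
G:=H-X=\tfrac1\gamma W^\top Z,\qquad X=H\big(I-\tfrac1{\mu\gamma}Z^\top Z\big). \tag{23}
$$

**Lemma D.1.** *Each of the three conditions in Theorem 5.1 implies $\|Z\|_{op}^2\le\mu\gamma$.*

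*Proof.* Assume first that $d\ge\operatorname{rank}(H_0)+K$. There are two cases.

Suppose that $H^\top u=0$ for some unit vector $u$. We use the rank-one perturbation familiar from low-rank factorization (Burer & Monteiro, 2003; Zhu et al., 2021). We have $Wu=ZH^\top u/\mu=0$, and hence $G^\top u=0$. Replace $(W,H)$ by $(W+\varepsilon vu^\top,\ H+\varepsilon uw^\top)$. The product $WH$ changes by $\varepsilon^2vw^\top$, so the objective changes by
$$
\varepsilon^2\big(-v^\top Zw+\tfrac\mu2\|v\|^2+\tfrac\gamma2\|w\|^2\big)+o(\varepsilon^2).
$$
The bracket must be nonnegative for all $v$ and $w$, which gives the bound.

Otherwise, $H^\top$ is injective. By (23), it maps $\ker X^\top$ into the eigenspace of $Z^\top Z$ with eigenvalue $\mu\gamma$. That eigenspace therefore has dimension at least $K$. Since $\operatorname{rank}Z\le K$, every nonzero eigenvalue of $Z^\top Z$ equals $\mu\gamma$.

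For CE, the columns of $\sqrt NZ$ are $y_k-p_{k,i}$, where $p_{k,i}$ is the softmax of $z_{k,i}$. The identity $Z\mathbf 1=0$ says that the vectors $p_{k,i}$ average to $\pi=(\pi_1,\dots,\pi_K)$. For a unit vector $v$, Jensen's inequality gives
$$
(v_k-v^\top p_{k,i})^2\le2v_k^2+2\sum_j(p_{k,i})_jv_j^2 .
$$
Averaging over the samples, $\|Z^\top v\|^2\le4\sum_j\pi_jv_j^2\le4\pi_{\max}\le\mu\gamma$.

For the squared loss, $Z=(Y-b\mathbf 1^\top)/\sqrt N-WH$, where $Y$ is the one-hot label matrix. Thus $ZZ^\top=ZY^\top/\sqrt N-\mu WW^\top$. For a unit vector $v$, this gives $\|Z^\top v\|^2\le\|Z^\top v\|\sqrt{\pi_{\max}}$. So $\|Z\|_{op}^2\le\pi_{\max}\le\mu\gamma$. ∎

Let $H(\tau)=H-(1-\tau)G$. For $P\in\{P_W,P_B\}$,
$$
\frac12\frac d{d\tau}\|H(\tau)P\|_F^2=\langle HP,G\rangle-(1-\tau)\|GP\|_F^2 .
$$
For $P=P_W$, this is nonpositive on $[0,1]$ by (21). Lemma D.1 gives $\|G\|_F^2\le\mu\|W\|_F^2/\gamma$. So for $P=P_B$ it is at least $\tau\mu\|W\|_F^2/\gamma$ by (22), which is positive for $\tau>0$.

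Moreover, $HP_W\neq0$. Otherwise the columns of $Z$ would be constant on each class, and (23) would give $XP_W=0$, contrary to $\Sigma_W(H_0)\neq0$. Thus $\widetilde{NC}_1(H(\tau))$ is positive and strictly decreasing on $[0,1]$. Lemma 3.1 transfers this to the layers.

Finally, suppose that $W=0$ is optimal for $H$, with CE or the squared loss. Then $Z\mathbf 1=0$ forces the columns of $\sqrt NZ$ to be $y_k-\pi$. The $k$-th row of $ZH^\top=0$ reads $\pi_k(\bar h_k-\bar h_G)^\top=0$, so $\Sigma_B(H)=0$. Along the flow this is impossible, because $e^{2\lambda_Ht}\operatorname{Tr}\Sigma_B$ starts positive and is nondecreasing. At a minimizer it is impossible, because (23) would give $H=X$. ∎

## E. Proof of Proposition 5.2

Let class 1 consist of eight copies of each of $(-1,\pm5)$ and one copy of each of $(3,\pm5)$. Let class 2 consist of the negatives of these 18 points. Obtain $H_\infty$ from this input by replacing every first coordinate $\pm1$ by $0$. Then $\|H_\infty-H_0\|_F^2=32$, and
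$$
\widetilde{NC}_1(H_0)=\frac{25+128/81}{25/81}=86.12,\qquad
\widetilde{NC}_1(H_\infty)=\frac{25+8/9}{1/9}=233 .
$$
Global minimizers exist, because the objective is coercive once a common shift of the two biases is fixed. By continuity of the metric at $H_\infty$, it suffices to show that their features converge to $H_\infty$ as $\beta\to0$.

Let $\mathcal S$ be the set of feature matrices for which some unit vector $u$ and some $c\in\mathbb R$ satisfy $u^\top h\ge c$ on class 1 and $u^\top h\le c$ on class 2. This set is closed. We first show that $H_\infty$ is its unique nearest point to $H_0$.

For fixed $(u,c)$, the least squared displacement is
$$
\delta(u,c)=\sum_{x\in\text{class }1}\big[(c-u^\top x)_+^2+(-c-u^\top x)_+^2\big].
$$
This is convex and even in $c$, so $\delta(u,c)\ge\delta(u,0)$. For $\alpha\ge0$ and real $\zeta$, considering $|\zeta|\le\alpha$ and $|\zeta|>\alpha$ separately gives
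$$
(\alpha+\zeta)_+^2+(\alpha-\zeta)_+^2\ge2\alpha^2+\zeta^2 .
$$
We apply this three times.

- If $u_1<0$, the points $(3,\pm5)$ give $\delta(u,0)\ge2(18u_1^2+25u_2^2)\ge36$.
- If $u_1\ge0$, the other points give $\delta(u,0)\ge16(2u_1^2+25u_2^2)$, which exceeds $32$ unless $u=e_1$.
- For $u=e_1$, we have $\delta(e_1,c)\ge32+16c^2$.

The minimum $32$ is therefore attained only at $(e_1,0)$, and the corresponding nearest point is $H_\infty$.

Next, fix $\varepsilon\in(0,1)$. Build a competitor from $H_\infty$ by replacing its zero first coordinates by $\varepsilon$ in class 1 and by $-\varepsilon$ in class 2. Take $W=\beta^{-1/4}[e_1,-e_1]^\top$ and $b=0$. The CE term is at most $\exp(-2\varepsilon\beta^{-1/4})$, and the weight penalty is $\beta^{3/2}/2$. Both are $o(\beta)$. The squared distance to $H_0$ is $32(1+\varepsilon)^2$. Since $\varepsilon$ is arbitrary, the optimal value is at most $(32+o(1))\beta/(2N)$.

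Every minimizer therefore satisfies $\|H^*-H_0\|_F^2\le32+o(1)$. For small $\beta$, its CE term is also below $(\log2)/N$, so it classifies every sample correctly and $H^*\in\mathcal S$. The matrices $H^*$ are thus bounded, and each of their limit points lies in $\mathcal S$ within squared distance $32$ of $H_0$. Hence $H^*\to H_\infty$. ∎
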